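# A Generic Output Layer Makes One-hidden-layer CNNs Learnable: Patches Pay for Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a one-hidden-layer ReLU convolutional network $f(X)=\sum_{s}\sum_{j}A_{sj}\sigma(w_j^\top Z_s)$ from Gaussian inputs and noisy labels. The network has $r$ kernels of size $p$ and $k$ patches, and both layers are unknown. The kernels are only assumed to be bounded, so they may be overcomplete, linearly dependent or arbitrarily close. We prove that after an inverse-polynomial random perturbation of the output layer $A$ alone, the network can be learned in time polynomial in all parameters. This holds for any stride, provided that the input has polylogarithmically many well-spaced patches. We then let an adversary choose the kernels after seeing the perturbation. For non-overlapping patches, we give an algorithm whose exponent is $O(1+r/k)$, and we prove a matching lower bound $p^{\Omega(r/k)}$ for correlational queries. The lower bound covers gradient descent with inexact gradients. The algorithm finds the kernels from compressed moments and uses gradient descent only for the output layer.

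## 1. Introduction

Du, Lee, Tian, Póczos and Singh (2018) showed that gradient descent can learn both layers of a convolutional neural network (CNN) with one kernel and non-overlapping patches. In their analysis the teacher's output layer decides whether a spurious minimum traps the algorithm. They left networks with several kernels as an open problem.

With several kernels there is an obstacle beyond local minima. Kernels can cancel one another in all low-degree moments, and gradient methods then need resources $p^{\Omega(r)}$ (Diakonikolas et al., 2020). Efficient algorithms avoid this by assuming that the kernels are non-degenerate, or that the output weights are essentially all positive. Neither assumption suits a convolutional layer, where many similar kernels act on a small patch and are read out with both signs. However, a CNN uses every kernel $k$ times, with $k$ different output weights. This suggests a question:

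> *Can the output layer alone make a CNN efficiently learnable, whatever its kernels are?*

We show that it can, and we determine how the cost depends on the number of patches when the kernels are adversarial.

Formally, let $X\sim N(0,I_d)$. For each of $k$ positions $s$, the patch $Z_s\in\mathbb R^p$ consists of $p$ distinct coordinates of $X$. The teacher is
$$f^*(X)=\sum_{s}\sum_{j=1}^r A_{sj}\,\sigma(w_j^\top Z_s),\qquad \sigma(x)=\max(x,0),\quad \|w_j\|\le1 .$$
The label $y$ satisfies $\mathbb E[y\mid X]=f^*(X)$ and $\mathbb E(y-f^*)^4\le 1$. From independent samples, we want a CNN $f$ with the same patches and small population loss $\ell(f)=\frac12\mathbb E(f-f^*)^2$. Algorithm 1 gives the method. Its subroutines and the polynomially large parameter $M$ are defined in Section 5.

**Algorithm 1: Learning a CNN with Arbitrary Kernels**

1. Let $\mathcal L$ consist of one arbitrary unit vector, and set $\theta=1$.
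2. While $\theta\ge M^{-3}$:
   - For each $c\in\mathcal L$, put $S=I-(1-\theta)cc^\top$ and compute the list $\mathrm{Round}(\mathrm{Compress}(S))$. If $\theta<1$, discard its members at angle more than $0.9$ from $c$. Collect $S^{-1}\hat c/\|S^{-1}\hat c\|$ for each remaining member $\hat c$.
   - Replace $\mathcal L$ by a maximal set of collected vectors with pairwise angles above $0.08\,\theta$. Halve $\theta$.
3. Take $\pm\mathcal L$ as kernels. For Theorem 4.2, add kernels for the linear part of $f^*$.
4. Train the output layer by projected gradient descent.

**Main Contributions.** First, we prove that every CNN with a slightly perturbed output layer and enough patches is learnable in polynomial time (Theorem 4.1). The number of kernels and the stride are arbitrary.

Second, we introduce a deterministic parameter of the output layer, its *order* $n$. For non-overlapping patches we learn with exponent $O(n+1)$, simultaneously for all kernels (Theorem 4.2). A well-conditioned output layer has order $0$, and a perturbed one has order $O(1+r/k)$ (Theorem 4.3).

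Third, we show that the exponent $r/k$ is optimal for correlational queries (Theorem 4.4). The table summarizes the query complexity for non-overlapping patches, $r\le\sqrt p$, a sufficiently small inverse-polynomial error, and all other parameters polynomial in $p$.

| Output layer | Kernels | Complexity |
|---|---|---|
| worst case | worst case | $p^{\Theta(r)}$ |
| perturbed | worst case, chosen after the perturbation | $p^{\Theta(1+r/k)}$ |
| perturbed, with $k\ge C\log^2p$ | worst case, chosen before the perturbation | polynomial |

**Technical Insights.** A moment tensor of logarithmic degree locates the kernels to within a constant angle. This tensor is too large to estimate, so we compress it one slot at a time. With positive output weights the compression is safe, because nothing cancels in a positive semidefinite sum. Our main task is to replace positivity.

For Theorem 4.1, each compression step reads a new patch. The output weights of that patch are independent of all earlier decisions, and a spectral averaging identity shows that they are unlikely to hide a kernel. For Theorems 4.2 and 4.3, we count constraints. Each vanishing moment imposes $k$ equations, while along any one direction the adversary controls only $2r$ numbers. Hence $O(r/k)$ moments control all the others.

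**Organization.** Section 2 discusses earlier work and Section 3 sets up the moment estimates. Section 4 states the results. Section 5 describes the subroutines and the lemmas behind them, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Related Works

**Learning convolutional layers.** Brutzkus and Globerson (2017) and Goel et al. (2018) learn one kernel under a fixed output layer. Du et al. (2018) and Cao and Gu (2019) learn one kernel and the output layer without overlaps. Du and Goel (2018) allow overlaps when the stride is at least about half the patch size. Zhong et al. (2017) treat several linearly independent kernels, without overlaps and with a fixed output layer. Several of these papers allow non-Gaussian inputs, which we do not.

**Signed networks.** For fully connected networks, polynomial time is known under rank or smoothness conditions on the *hidden* weights (Ge et al., 2019; Awasthi et al., 2021). Zhou and Ge (2024) analyze a variant of gradient descent for separated, non-degenerate teachers, at a width exponential in the dimension of their span. Without such conditions, Chen and Narayanan (2024) obtain exponent $O(r^2)$ and Diakonikolas and Kane (2024a) obtain $O(r)$. The latter show that $O(r)$ moments control the higher ones, and our notion of order refines that idea. Goel et al. (2020) and Diakonikolas et al. (2020) prove correlational lower bounds. Theorem 4.4 adapts the planar construction of the second paper to a random output layer that the adversary cannot choose.

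**Positive networks.** These works are the closest in technique. Liu and Li (2022) introduced iterated projections of logarithmic-degree moments for mixture models. Diakonikolas and Kane (2024b) applied implicit moments to positive sums of ReLUs. Diakonikolas et al. (2026) and Zheng (2026) learn such sums in fully polynomial time. Zheng refines a cover of directions by Gaussian localization, and our outer loop follows that plan. The preprint arXiv:2612.46329 allows a bounded number of negative weights, with exact labels. In our setting any fraction of the weights may be negative.

**Other tools.** We use tensor trains (Oseledets, 2011), isolation by products of random linear forms (Barak et al., 2015), and spectral averaging (Wegner, 1981; Simon and Wolff, 1986). Theorem 4.3 is related to conditioning bounds for random block Krylov matrices (Peng and Vempala, 2021), but it must hold for all spectra at once, without gaps.

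## 3. Preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors, Frobenius for matrices and tensors, and $L^2$ for functions. Angles are measured between lines, so they lie in $[0,\pi/2]$. The letters $C,C_0,C_1,\dots$ denote absolute constants. Running times count real arithmetic operations, with singular value decompositions available.

We normalize the output layer by $\|A\|_1:=\sum_{s,j}|A_{sj}|\le1$, which gives $(\mathbb Ey^4)^{1/4}\le3$. Given a failure probability $\delta$, call $A$ **$\rho$-smoothed** if
$$A=\bar A+\rho\Gamma,\qquad \|\bar A\|_1\le\tfrac12,\qquad 0<\rho\le\frac{\delta}{8kr},$$
where $\bar A$ is fixed and $\Gamma$ has independent $N(0,1)$ entries. By Markov's inequality, $\|A\|_1\le1$ then holds with probability at least $1-\delta/4$. Larger scales reduce to these by dividing the labels by a polynomial factor.

**Patch geometry.** The positions form a subset of a lattice, and $\Sigma_e=\mathbb E[Z_sZ_{s+e}^\top]$ depends only on the offset $e$. This covers any stride, dilation, spatial dimension and number of input channels. Let $\mathcal E=\{e:\Sigma_e\ne0\}$ and $m=|\mathcal E|$.

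Fix $k_0$ positions, called **anchors**, whose neighborhoods $s+\mathcal E$ are pairwise disjoint and consist of valid positions. Without overlaps, $m=1$ and $k_0=k$. For a one-dimensional convolution with stride $b$, we have $m\le 2\lceil p/b\rceil-1$ and can take $k_0=\lfloor k/m\rfloor$.

Given $Z_s$, the variable $w^\top Z_{s+e}$ is Gaussian with mean $(\Sigma_ew)^\top Z_s$ and variance $\|w\|^2-\|\Sigma_ew\|^2$. Number the $R=rm$ pairs (offset, kernel) by $j$. For every anchor $s$,
$$\mathbb E[y\mid Z_s]=\text{const}+\sum_{j=1}^R a_{sj}\lambda_j\,\mathbb E_{g'\sim N(0,1)}\,\sigma\big(\bar u_j^\top(Z_s,g')\big). \tag{1}$$
Here $\lambda_j\in[0,1]$ and the unit vectors $\bar u_j\in\mathbb R^{p+1}$ depend only on the kernels and the geometry. The numbers $a_{sj}$ are *distinct* entries of $A$. Let $u_j$ be the first $p$ coordinates of $\bar u_j$. For offset $0$, $u_j$ is a unit vector and $\lambda_ju_j$ is the kernel itself. Without overlaps, $a_j=(a_{sj})_s$ is the $j$-th column of $A$. We regard $\mathbb R^p$ as a subspace of $\mathbb R^{p+1}$.

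**Zooms.** A zoom is a map $S=I-(1-\theta)cc^\top$, with $c\in\mathbb R^p$ a unit vector and $0<\theta\le1$. It replaces the parameters in (1) by
$$\lambda_j'=\lambda_j\|S\bar u_j\|\in[\theta\lambda_j,\lambda_j],\qquad \bar u_j'=S\bar u_j/\|S\bar u_j\| .$$
The zoomed moment tensors are $T_{s,t}=\sum_ja_{sj}\lambda_j'(u_j')^{\otimes t}$. Let $\omega\le1/\theta$ be the density of $N(0,S^2)$ with respect to $N(0,I_p)$. Let $\sigma_t$ be the $t$-th normalized Hermite coefficient of $\sigma$. For even $t\ge2$, $|\sigma_t|=\Theta(t^{-5/4})$.

**Theorem 3.1.** *Let $t\ge2$ be even, let $\Psi\in(\mathbb R^p)^{\otimes t}$ have $\|\Psi\|\le1$, and let $g\sim N(0,I_p)$ be independent of the data. Then*
$$Y=\frac{y\,\omega(Z_s)}{\sigma_t\sqrt{t!}}\,\mathrm{Re}\big\langle\Psi,(S^{-1}Z_s+\mathrm ig)^{\otimes t}\big\rangle$$
*satisfies $\mathbb EY=\langle\Psi,T_{s,t}\rangle$ and $\mathbb EY^2\le C^t\theta^{-2}$.*

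The sampling error at one anchor depends on the output weights at all the others. We remove this dependence by adding noise. The **moment oracle** with noise level $\varsigma$ returns $\langle\Psi,T_{s,t}\rangle$ plus an independent $N(0,\varsigma^2)$ variable.

**Corollary 3.2.** *Any $Q$ adaptive oracle calls, of degree at most $t$ and with zoom parameter at least $\theta$, can be simulated to total variation distance $\delta/4$ from $\mathrm{poly}(Q,2^t,1/\theta,1/\varsigma,1/\delta)$ samples.*

## 4. Main Result

Our first theorem gives polynomial time for arbitrary kernels and arbitrary patch geometry. Throughout, $\epsilon,\delta\in(0,1/2)$.

**Theorem 4.1.** *Fix any kernels $w_1,\dots,w_r$ of norm at most one, and let $A$ be $\rho$-smoothed. Suppose that*
$$k_0\ge C\log^2\frac{pkr}{\epsilon\delta\rho}.$$
*Algorithm 1 uses $\mathrm{poly}(p,k,r,1/\epsilon,1/\delta,1/\rho)$ samples and time. With probability at least $1-\delta$ over $A$, the samples and the algorithm, it returns a CNN $f$ with at most $2rm$ kernels and $\ell(f)\le\epsilon$. Moreover, each teacher kernel of norm at least $\epsilon$ is within angle $\epsilon$ of a returned kernel.*

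In Theorem 4.1 the kernels do not depend on the perturbation. For a guarantee that holds for all kernels at once, we use the following property.

**Definition.** A matrix $A$ with columns $a_1,\dots,a_r$ has **order $n$ with margin $\eta_0\in(0,1]$** if the following holds for all $0<\eta\le\eta_0$, $z\in[-1,1]^r$ and $x\in[0,1]^r$. Whenever
$$\Big\|\sum_j a_jz_jx_j^i\Big\|\le\eta\qquad\text{for } i=0,\dots,n, \tag{2}$$
some monic polynomial $q$ of degree at most $n$, with all roots in $[0,1]$, satisfies $\max_j|z_jq(x_j)|\le\sqrt\eta$.

Informally, $n+1$ moments can vanish together only if the weights $z_j$ sit at no more than $n$ locations.

**Theorem 4.2.** *Suppose that the patches do not overlap, $\|A\|_1\le1$, and $A$ has order $n$ with margin $\eta_0$. For every choice of kernels, Algorithm 1, given $n$ and $\eta_0$, uses*
$$\Big(\frac{pkr}{\epsilon\delta\eta_0}\Big)^{O(n+1)}$$
*samples and time. With probability at least $1-\delta$, it returns a CNN $f$ with at most $4r$ kernels and $\ell(f)\le\epsilon$.*

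**Theorem 4.3.** *(a) Every $A$ has order $r$ with margin $1$.*

*(b) If $\|Az\|\ge\mu\|z\|$ for all $z$, where $0<\mu\le1$, then $A$ has order $0$ with margin $\mu^2$.*

*(c) With probability at least $1-\delta$, a $\rho$-smoothed $A$ satisfies $\|A\|_1\le1$ and has order $\lceil12r/k\rceil$ with margin $\delta\rho^4/(Cr^4)$.*

Thus, for a typical output layer, *all* choices of kernels can be learned in time $(pkr/(\epsilon\delta\rho))^{O(1+r/k)}$. This is polynomial whenever $k=\Omega(r)$.

**Remark 1:** Part (b) involves no randomness in the teacher. If the output layer has full column rank, the running time is polynomial in $1/\mu$ and in the other parameters. No condition number of the kernels appears.

**Remark 2:** The labels enter only through averages $\mathbb E[y\psi(X)]$. The algorithm therefore also works with correlational queries, at a tolerance inverse polynomial in its running time.

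### 4.1 Too Few Patches Defeat Gradient Methods

A correlational query with tolerance $\nu$ submits a function $\psi$ with $\|\psi\|\le1$ and receives $\mathbb E[y\psi]$ up to an adversarial error $\nu\|f^*\|$. For any student model, $\nabla\ell=\mathbb E[f\nabla f]-\mathbb E[y\nabla f]$, and the first term does not involve the teacher. Each coordinate of an inexact gradient is therefore one such query.

**Theorem 4.4.** *Suppose that the patches do not overlap, $p\ge3$ and $t=\lfloor r/(8k)\rfloor\ge2$. Let $A=\rho\Gamma$. With probability at least $1-e^{-(r-1)/8}$, there is a distribution over kernels with the following properties.*

1. *All its teachers have the same norm, and $\|f^*\|\ge\min_j\|a_j\|/(9r^{3/2})$.*
2. *Against a suitable oracle, an algorithm that knows $A$ and makes $Q$ correlational queries with tolerance $\nu$ finds $f$ with $\|f-f^*\|\le\frac12\|f^*\|$ with probability at most $(Q/\nu^2+2)(t/p)^t$.*

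With probability at least $0.99$ we have $\min_j\|a_j\|\ge\rho/(100r)$, so the required accuracy is inverse polynomial. For $r\le\sqrt p$, constant success probability needs $Q/\nu^2\ge p^{\Omega(r/k)}$, which matches Theorems 4.2 and 4.3(c). Using only one patch gives the known worst-case bound $p^{\Omega(r)}$, which matches part (a).

## 5. Proof Sketch

We treat both upper bounds together.

- For Theorem 4.1, put $n=1$ and $M=C_0pkR/(\epsilon\delta\rho)$. Note that $m\le k$, since an anchor exists.
- For Theorem 4.2, we may assume $1\le n\le r$. Put $M=C_0pkr/(\epsilon\delta\eta_0)$.

Let $\tau=M^{-100n}$. Let $D=O(n\log M)$ be the even integer given by Lemma 5.4, and let $\eta=M^{-C_4n}$. We take $C_4$ large, and then $C_0$ large, so that in particular $D\le M^3$. Within a fixed zoom we drop the primes from $\lambda_j'$ and $u_j'$.

### 5.1 Compressing a Signed Moment Tensor

**Compress.** Start with $U_0=1$. At step $t=1,\dots,D$, let $v_j=(U_{t-1}\otimes I_p)^\top u_j^{\otimes t}$. The probe matrix $G_t$ and the readout vectors $b_j$ depend on the setting.

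*For Theorem 4.1,* each round of Algorithm 1 receives $D$ unused anchors $s_1,\dots,s_D$. This takes $O(\log^2M)$ anchors in total. Put
$$G_t=\sum_ja_{s_tj}\lambda_jv_jv_j^\top,\qquad b_j=\lambda_ja_{s_1j}.$$

*For Theorem 4.2,* let $\pi_t=t\bmod2$ and $\phi_t(u)=\bigoplus_{i=0}^nu^{\otimes(2i+\pi_t)}$. Put
$$G_t=\sum_j\lambda_jv_j\,(a_j\otimes\phi_t(u_j))^\top,\qquad b_j=\lambda_ja_j\otimes\phi_0(u_j).$$

Each entry of $G_t$ is one oracle call of even degree. Obtain an estimate $\hat G_t$. Let $Q_t$ consist of its top $R$ left singular vectors, or of a full orthonormal basis if it has fewer than $R$ rows. Set $U_t=(U_{t-1}\otimes I_p)Q_t$. The tensor we want is
$$H=\sum_ju_j^{\otimes D}\otimes b_j. \tag{3}$$
Finally, obtain an estimate $\hat B$ of $U_D^\top H$ and return $\hat H=U_D\hat B$.

Only $Q_1,\dots,Q_D$ and $\hat B$ are stored. This is a tensor train. The vectors $U_t^\top\zeta^{\otimes t}$ needed for Theorem 3.1 are computed recursively. We choose the oracle noise $\varsigma=M^{-O(n)}$ so that each estimated matrix has error at most $\eta$, except with probability $\eta$.

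The danger is that a discarded direction looks small only because of cancellation. Each setting has its own protection against this.

**Lemma 5.1 (A Fresh Weight Cannot Hide a Vector).** *Let $G=G_0+avv^\top$, where $G_0$ is a fixed symmetric matrix, $v$ is fixed, and $a$ is Gaussian with variance $\rho^2$. Then $\Xi=\eta\,v^\top(G^2+\eta^2I)^{-1}v$ satisfies $\mathbb E\,\Xi\le2/\rho$. Every unit vector $\psi$ with $\|G\psi\|\le2\eta$ satisfies $(\psi^\top v)^2\le5\eta\,\Xi$.*

**Lemma 5.2 (Few Moments Control Smooth Averages).** *Let $\|A\|_1\le1$, and let $A$ have order $n$ with margin $\eta_0$. Suppose that (2) holds for some $\eta\le\eta_0$. If $\chi\in C^n[0,1]$ satisfies $|\chi^{(i)}|\le B$ for $0\le i\le n$, then*
$$\Big\|\sum_ja_jz_j\chi(x_j)\Big\|\le2^{n+1}B\sqrt\eta .$$

These give the following guarantee, where $C_3$ is the constant of Lemma 5.4.

**Lemma 5.3 (Compression).** *In either setting, each call to Compress gives $\|\hat H-H\|\le\tau^{C_3}$, except with probability $\tau$.*

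### 5.2 From Moments to Kernels

**Round.** Write $D=D_1+D_2$ and set $\alpha=10^{-5}$. Repeat the following trial $N=\lceil8e^{4D_1}\tau^{-5}\rceil$ times.

1. Contract the first $D_1$ slots of $\hat H$ with independent standard Gaussian vectors. Call the result $\hat W$.
2. Form the positive semidefinite matrix $\Omega$ for which $c^\top\Omega c$ is the squared norm of $\hat W$ contracted with $c$ in one slot, averaged over the $D_2$ remaining slots.
3. If $\|\hat W\|\ge\tau/4$ and $\lambda_{\max}(\Omega)\ge(1-\alpha)\|\hat W\|^2$, output a top unit eigenvector of $\Omega$.

These contractions take polynomial time on a tensor train. Call a unit vector $c\in\mathbb R^p$ **visible** if $\|\sum_j(c^\top u_j)^Db_j\|\ge\tau$.

**Lemma 5.4 (Rounding).** *There are constants $C_1,C_2,C_3$ such that the following holds for sufficiently small $\tau$ and $D_i=2\lceil C_i\log(1/\tau)\rceil$, $i=1,2$. Let $H$ have the form (3), with $R\le1/\tau$ and $\sum_j\|b_j\|\le1/\tau$. Let $\|\hat H-H\|\le\tau^{C_3}$.*

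*(a) Except with probability $\tau$, every output is within angle $0.01$ of some $\bar u_j$.*

*(b) For each fixed visible $c$, except with probability $\tau$, some output is within angle $0.01$ of $c$.*

We next specify the directions that must be found, which we call **targets**. They are defined before zooming. For Theorem 4.1, they are the directions of the kernels of norm at least $M^{-3}$.

For Theorem 4.2, nearby kernels may truly cancel. Link two kernel directions if their angle is at most $\gamma=M^{-20}$, and call the connected components clusters. A cluster $J$ is *heavy* if $\|\sum_{j\in J}\lambda_ja_j\|\ge M^{-3}$. Choose one representative direction in each cluster. The targets are the representatives of the heavy clusters.

**Lemma 5.5 (Targets Stay Visible).** *In each zoom used by Algorithm 1, the image of a given target is visible, except with probability $M^{-90}$.*

**Lemma 5.6 (Invariance: A Short List Covers the Targets).** *Suppose that the conclusions of Lemmas 5.3–5.5 hold in every call. After the round with parameter $\theta$, we have $|\mathcal L|\le R$, and each target is within angle $\theta/2$ of a member of $\mathcal L$.*

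The bound $|\mathcal L|\le R$ keeps the cost from multiplying across rounds. After $O(\log M)$ rounds, only a convex problem for the output layer remains.

## 6. Conclusion and Future Works

We showed that a generic output layer can replace all non-degeneracy assumptions on the kernels of a one-hidden-layer CNN. Polylogarithmically many well-spaced patches suffice when the kernels are independent of the perturbation. Against adaptively chosen kernels and without overlaps, the optimal exponent for correlational queries is $\Theta(1+r/k)$.

We have not shown that randomly initialized gradient descent attains these bounds, so that part of the question of Du et al. (2018) remains open here. Our constants are also far too large for practical use. Other natural problems are to remove the condition on $k_0$ from Theorem 4.1, to find the sharp exponent with overlaps, and to treat non-Gaussian inputs.

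## A. Proofs of Section 3

**Proof of Theorem 3.1.** After weighting by $\omega$, the vector $z=S^{-1}Z_s$ is standard Gaussian, and (1) becomes the same expression in $z$ with parameters $\lambda_j',\bar u_j'$. The tensor $\mathbb E_g(z+\mathrm ig)^{\otimes t}$ is the Hermite tensor $\mathrm{He}_t(z)$. It has mean zero, and for a unit vector $\bar u$,
$$\mathbb E\big[\sigma(\bar u^\top(z,g'))\,\mathrm{He}_t(z)\big]=\sigma_t\sqrt{t!}\,u^{\otimes t}.$$
This gives the mean of $Y$.

Let $P=\mathrm{Re}\langle\Psi,(z+\mathrm ig)^{\otimes t}\rangle$. For standard Gaussian $z$, distinct monomials in $z+\mathrm ig$ are orthogonal, which gives $\mathbb EP^2\le2^tt!$. Gaussian hypercontractivity gives $\mathbb EP^4\le9^t(2^tt!)^2$. By Cauchy–Schwarz and $\omega^4\le\theta^{-3}\omega$,
$$\mathbb EY^2\le(\mathbb Ey^4)^{1/2}\,\theta^{-3/2}\,6^t/\sigma_t^2\le C^t\theta^{-2}.\qquad\blacksquare$$

**Proof of Corollary 3.2.** For each call, average $N'$ fresh copies of $Y$ and add $N(0,\varsigma^2)$ noise. Two Gaussians of variance $\varsigma^2$ whose means differ by $h$ have total variation distance at most $|h|/\varsigma$. Given $A$ and the past, one call therefore contributes at most $C^{t/2}/(\theta\varsigma\sqrt{N'})$. Sum over the calls. $\blacksquare$

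The same argument applies when the average is replaced by a sufficiently accurate correlational query, which justifies Remark 2.

From now on we analyze the algorithm with the moment oracle. In the setting of Theorem 4.1, the event $\|A\|_1>1$ is counted once as a failure, and we never condition on its complement.

## B. Proofs of Compression Results

**Proof of Lemma 5.1.** Assume $v\ne0$. The number $h=v^\top(G_0-\mathrm i\eta I)^{-1}v$ has positive imaginary part. The Sherman–Morrison formula gives
$$\Xi=\mathrm{Im}\,v^\top(G-\mathrm i\eta I)^{-1}v=\mathrm{Im}\,\frac1{a+1/h}.$$
The right side is a Poisson kernel in $a$ with integral $\pi$. The density of $a$ is at most $1/(\rho\sqrt{2\pi})$, so $\mathbb E\,\Xi\le2/\rho$. By Cauchy–Schwarz,
$$(\psi^\top v)^2\le\psi^\top(G^2+\eta^2I)\psi\cdot v^\top(G^2+\eta^2I)^{-1}v\le5\eta\,\Xi.\qquad\blacksquare$$

**Proof of Lemma 5.2.** Let $q$ be given by the definition of order, with roots $t_1,\dots,t_{n'}$, where $n'\le n$. Newton's interpolation formula reads
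$$\chi(x)=\sum_{i=0}^{n'-1}\chi[t_1,\dots,t_{i+1}]\prod_{l\le i}(x-t_l)+\chi[t_1,\dots,t_{n'},x]\,q(x).$$
All divided differences are at most $B$ in absolute value. The coefficients of the $i$-th product have absolute sum at most $2^i$. By (2), the first part contributes at most $2^nB\eta$. The remainder contributes at most $B\sqrt\eta\sum_j\|a_j\|\le B\sqrt\eta$. $\blacksquare$

**Proof of Lemma 5.3.** Suppose that all $D+1$ matrix estimates have error at most $\eta$. Since $G_t$ has rank at most $R$, the $(R+1)$-st singular value of $\hat G_t$ is at most $\eta$. Hence
$$\|\psi^\top G_t\|\le2\eta\quad\text{for every unit }\psi\text{ orthogonal to the columns of }Q_t. \tag{4}$$
The matrices $U_t$ have orthonormal columns. So
$$E_t=(U_{t-1}\otimes I)(I-Q_tQ_t^\top)(U_{t-1}\otimes I)^\top=U_{t-1}U_{t-1}^\top\otimes I-U_tU_t^\top$$
is an orthogonal projector on the first $t$ slots. Telescoping gives
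$$\|\hat H-H\|\le\eta+\sum_{t=1}^D\|(E_t\otimes I)H\|. \tag{5}$$
We show that each term of the sum is at most $M^{3n}\eta^{1/4}$.

*Setting of Theorem 4.1.* The zoom and $U_{t-1}$ depend only on the weights at previously used anchors and on independent randomness. Thus the vectors $\sqrt{\lambda_j}\,v_j$ are independent of the Gaussian variables $(a_{s_tj})_j$. For each $j$, condition on these vectors and on the other weights of the anchor, and apply Lemma 5.1 to $G_t$ and $\sqrt{\lambda_j}\,v_j$.

By Markov's inequality, $\Xi\le\eta^{-1/2}$ for all $j$ and $t$, except with probability $2RD\sqrt\eta/\rho$. Then (4) gives
$$\lambda_j\|E_tu_j^{\otimes t}\|^2=\lambda_j\|(I-Q_tQ_t^\top)v_j\|^2\le5\sqrt\eta .$$
Since $\lambda_j\le1$ and $\sum_j|a_{s_1j}|\le1$, we obtain $\|(E_t\otimes I)H\|\le3\eta^{1/4}$.

*Setting of Theorem 4.2.* Let $\Psi$ be a unit vector in the range of $E_t$, and put $z_j=\lambda_j\langle\Psi,u_j^{\otimes t}\rangle\in[-1,1]$. By (4),
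$$\Big\|\sum_jz_ja_j\otimes\phi_t(u_j)\Big\|\le2\eta .$$
Fix $l$ and contract each block with copies of $u_l$. This gives (2), with $2\eta\le\eta_0$ in place of $\eta$, for the weights $z_j(u_l^\top u_j)^{\pi_t}$ and the points $x_j=(u_l^\top u_j)^2$. Apply Lemma 5.2 to $\chi(x)=x^h$ with $h\le D+n\le2M^3$ and $B=(2M^3)^n$:
$$\Big\|\sum_ja_jz_j(u_l^\top u_j)^{2h+\pi_t}\Big\|\le M^{4n}\sqrt\eta .$$
Consequently,
$$\Big\|\sum_jz_ja_j\otimes u_j^{\otimes(2h+\pi_t)}\Big\|^2=\sum_lz_la_l^\top\sum_ja_jz_j(u_l^\top u_j)^{2h+\pi_t}\le M^{4n}\sqrt\eta .$$
Since $D$ is even, the contraction of $H$ with $\Psi$ consists of $n+1$ tensors of this form. View $(E_t\otimes I)H$ as a matrix whose rows are indexed by the first $t$ slots. We have bounded its operator norm, and its rank is at most $r$. Therefore
$$\|(E_t\otimes I)H\|^2\le r(n+1)M^{4n}\sqrt\eta\le M^{6n}\sqrt\eta .$$

In both settings, a large $C_4$ makes (5) at most $\tau^{C_3}$ and the failure probability at most $\tau$. $\blacksquare$

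## C. Proofs of Recovery Results

### C.1 Rounding

**Proof of Lemma 5.4.** For a unit vector $c$, split each of the last $D_2$ slots into $\mathbb Rc$ and $c^\perp$. Let $P^c_i$ project onto the part with exactly $i$ slots in $c^\perp$. Let $P^c_{\le\beta}$ and $P^c_{>\beta}$ be the sums over $i\le\beta D_2$ and $i>\beta D_2$. Then $\mathrm{tr}\,\Omega=\|\hat W\|^2$, and
$$\|\hat W\|^2-c^\top\Omega c=\sum_i\frac i{D_2}\|P_i^c\hat W\|^2. \tag{6}$$
For $\|u\|\le1$, expanding the tensor power gives
$$\|P_i^cu^{\otimes D_2}\|^2\le\Pr\big[\mathrm{Bin}(D_2,\,1-(c^\top u)^2)=i\big]. \tag{7}$$
In a trial with Gaussian vectors $\xi_1,\dots,\xi_{D_1}$, the contraction of the exact tensor $H$ is
$$W=\sum_jz_j\,u_j^{\otimes D_2}\otimes b_j,\qquad z_j=\prod_t\xi_t^\top u_j .$$

*Part (a).* We have $\mathbb Ez_j^2\le1$ and $\mathbb E\|\hat W-W\|^2\le\tau^{2C_3}$. Put $K=(N(R+1)/\tau)^{1/2}=\tau^{-O(C_1)}$. Except with probability $\tau$, all trials satisfy $|z_j|\le K$ for all $j$ and $\|\hat W-W\|\le K\tau^{C_3}$.

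Suppose that $\hat c$ is output. By (6) and Markov's inequality,
$$\|P^{\hat c}_{\le2\alpha}\hat W\|\ge\|\hat W\|/\sqrt2\ge\tau/6 .$$
If $(\hat c^\top u_j)^2\le1-4\alpha$ held for every $j$, then (7) and Hoeffding's inequality would give
$$\|P^{\hat c}_{\le2\alpha}\hat W\|\le K\tau^{-1}e^{-4\alpha^2D_2}+K\tau^{C_3}.$$
This is below $\tau/6$ when $C_2$ and $C_3$ are large compared with $C_1$. So some $j$ has $(\hat c^\top\bar u_j)^2>1-4\alpha$, and the angle is below $0.01$.

*Part (b).* With probability at least $e^{-4D_1}$, a trial has $|\xi_t^\top c|\ge2$ for all $t$. Condition on such values of the $\xi_t^\top c$, and replace each $\xi_t$ by $\xi_t/(\xi_t^\top c)$. This divides $\hat W$ by a scalar of absolute value at least one, so it suffices to show that the rescaled trial succeeds.

The rescaled vectors are independent, have mean $c$, and have second moment matrix at most $cc^\top+\frac14(I-cc^\top)\preceq I$. Visibility gives $\mathbb E\|W\|\ge\|\mathbb EW\|\ge\tau$. Also $\mathbb E\|W\|^2\le\|H\|^2\le\tau^{-2}$. By the Paley–Zygmund inequality,
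$$\Pr[\|W\|\ge\tau/2]\ge\tau^4/4 .$$

Call $j$ far if $(c^\top u_j)^2\le1-\alpha/4$, and near otherwise. Every $j$ has $\mathbb Ez_j^2\le1$, and a far $j$ has $\mathbb Ez_j^2\le(1-3\alpha/16)^{D_1}$. By Markov's inequality, except with probability $(R+1)\tau^6\le\tau^4/8$,
$$|z_j|\le\tau^{-3}\ \text{(near)},\qquad |z_j|\le\tau^{-3}e^{-\alpha D_1/11}\ \text{(far)},\qquad\|\hat W-W\|\le\tau^{C_3-3}.$$
For near $j$, (7) and Hoeffding's inequality give $\|P^c_{>\alpha/2}u_j^{\otimes D_2}\|\le e^{-\alpha^2D_2/16}$. Hence, for large constants and with conditional probability at least $\tau^4/8$, we have $\|\hat W\|\ge\tau/4$ and
$$\|P^c_{>\alpha/2}\hat W\|\le\tau^{-4}\big(e^{-\alpha D_1/11}+e^{-\alpha^2D_2/16}\big)+\tau^{C_3-3}\le\tau^2 .$$
By (6),
$$c^\top\Omega c\ge(1-\alpha/2-16\tau^2)\,\mathrm{tr}\,\Omega\ge(1-\alpha)\,\mathrm{tr}\,\Omega .$$
So the trial outputs a vector $\hat c$. The remaining eigenvalues of $\Omega$ sum to at most $\alpha\,\mathrm{tr}\,\Omega$, which forces $(\hat c^\top c)^2\ge1-2\alpha$.

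Each trial thus succeeds with probability at least $e^{-4D_1}\tau^4/8$. All $N$ trials fail with probability at most $e^{-1/\tau}\le\tau$. $\blacksquare$

### C.2 Visibility

**Proof of Lemma 5.5.** We restore the primes. Let $u$ be a target and $u'=Su/\|Su\|$ its image. Put $z_j=\lambda_j'(u'^\top u_j')^D\in[0,1]$. Recall that $\theta\ge M^{-3}$.

*Setting of Theorem 4.1.* The index $j$ of the target has $z_j=\lambda_j'\ge M^{-6}$. The zoom is independent of the weights at $s_1$. So, given the zoom, $\sum_ja_{s_1j}z_j$ is Gaussian with standard deviation at least $\rho M^{-6}\ge M^{-7}$. It lies in $[-\tau,\tau]$ with probability at most $\tau M^7\le M^{-90}$.

*Setting of Theorem 4.2.* Here the claim is deterministic. Let $J$ be the cluster of $u$. The map $S$ has condition number at most $1/\theta$, so it changes angles between lines by a factor between $\theta$ and $1/\theta$. Each $j\in J$ is within angle $r\gamma$ of $u$, and therefore
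$$\big|z_j-\lambda_j\|Su\|\big|\le r\gamma+D(r\gamma/\theta)^2\le M^{-18}.$$
Since $J$ is heavy and $\|Su\|\ge M^{-3}$,
$$\Big\|\sum_{j\in J}a_jz_j\Big\|\ge\tfrac12M^{-6}. \tag{8}$$

For $j\in J$ and $l\notin J$, the zoomed angle is at least $\theta\gamma\ge M^{-23}$. Hence $\|u_j'-u_l'\|\,\|u_j'+u_l'\|\ge M^{-23}$. For a fixed vector $h\neq0$, a uniformly random unit vector $v$ has $|v^\top h|<M^{-3}\|h\|$ with probability at most $\sqrt p\,M^{-3}$. Apply this to the at most $2r^2$ vectors $u_j'\pm u_l'$. We obtain a unit vector $v$ for which the numbers $x_j=(v^\top u_j')^2$ satisfy
$$|x_j-x_l|\ge\Delta:=M^{-29}\qquad(j\in J,\ l\notin J).$$

Take the indicator of the $\Delta/2$-neighborhood of $\{x_j:j\in J\}$. Convolve it $n+1$ times with the uniform density on a centered interval of length $\Delta/(n+1)$. The result $\chi$ is $C^n$, equals $1$ at $x_j$ for $j\in J$, and equals $0$ at the other $x_l$. Its derivatives up to order $n$ are bounded by $(2(n+1)/\Delta)^n\le M^{30n}$.

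If $u'$ were not visible, contracting each block with copies of $v$ would give (2) with $\tau\le\eta_0$ in place of $\eta$. Lemma 5.2 would then bound the left side of (8) by $2^{n+1}M^{30n}M^{-50n}<\frac12M^{-6}$. This is a contradiction. $\blacksquare$

### C.3 Refinement and the Output Layer

**Proof of Lemma 5.6.** We claim that in the round with parameter $\theta$:

- every collected vector is within angle $0.04\,\theta$ of some unzoomed $\bar u_j$;
- every target is within angle $0.04\,\theta$ of some collected vector.

The claim implies the lemma for that round. Two members of the new list cannot be within $0.04\,\theta$ of the same $\bar u_j$, so $|\mathcal L|\le R$. By maximality, each target is within $0.12\,\theta\le\theta/2$ of $\mathcal L$.

For $\theta=1$, the claim follows from Lemmas 5.4 and 5.5. Let $\theta\le1/2$ and $c\in\mathcal L$. Represent the line through $\bar u$ by the point $\bar u/(c^\top\bar u)-c$ of $c^\perp\subset\mathbb R^{p+1}$. In this chart, $S$ acts as multiplication by $1/\theta$. The chart is $4$-Lipschitz on the cap of angular radius $1$ about $c$, because $1/\cos^21<4$. Its inverse is $1$-Lipschitz. So on this cap, $S^{-1}$ multiplies angles by at most $4\theta$.

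A retained output is within $0.9$ of $c$ and within $0.01$ of some $\bar u_j'$. Both lie in the cap, which proves the first assertion.

By induction, each target is within $\theta$ of some $c\in\mathcal L$. Its image in that zoom is within $\arctan(\tan\theta/\theta)<0.85$ of $c$. Some output is within $0.01$ of this image, so that output is retained. This proves the second assertion. $\blacksquare$

**Proof of Theorems 4.1 and 4.2.** Abort if $|\mathcal L|$ ever exceeds $R$. There are then at most $R(1+3\log_2M)\le M^2$ zooms. Each makes $M^{O(n)}$ oracle calls of degree $O(n\log M)$ and runs $M^{O(n)}$ trials. By Corollary 3.2, the total number of samples and operations is $M^{O(n)}$.

A union bound shows that the conclusions of Lemmas 5.3–5.5 hold throughout, except with probability $\delta/4$. By Lemma 5.6, every target is then within angle $M^{-3}$ of the final list. This gives the recovery statement of Theorem 4.1.

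We next exhibit an output layer of norm at most $2$ that approximates $f^*$ to $L^2$ error $3M^{-2}$. We use the bound $\|\sigma(w^\top Z_s)-\sigma(w'^\top Z_s)\|\le\|w-w'\|$.

*Setting of Theorem 4.1.* Drop the kernels of norm below $M^{-3}$. Replace the direction of every other kernel by the nearest vector in $\pm\mathcal L$. Since $\|A\|_1\le1$, the error is at most $M^{-3}$. There are at most $2R=2rm$ kernels.

*Setting of Theorem 4.2.* Write $\sigma(x)=|x|/2+x/2$. In the even part of $f^*$, make three changes:

1. Move each direction to the representative of its cluster, at a cost of at most $r\gamma$.
2. Drop the clusters that are not heavy, at a cost of at most $r\sqrt k\,M^{-3}$.
3. Move each target to $\mathcal L$, at a cost of at most $M^{-3}$.

The result uses only the kernels $\pm\mathcal L$.

The odd part of $f^*$ is $\sum_s\Lambda_s^\top Z_s$, where $\Lambda_s=\frac12\sum_jA_{sj}w_j=\mathbb E[yZ_s]$. The matrix $\Lambda$ with these rows has rank at most $r$ and norm at most $1/2$. Estimate it to error $M^{-3}$, and add its top $\min(r,p)$ right singular vectors as kernels, with both signs. Since $x=\sigma(x)-\sigma(-x)$, these kernels represent the odd part to error $2\sqrt r\,M^{-3}$. There are at most $4r$ kernels in total.

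With the kernels fixed, $\ell$ is a convex quadratic function of the output layer. Its quadratic part is known from the arc-cosine formula (Cho and Saul, 2009). Its linear part consists of the correlations $\mathbb E[y\,\sigma(c^\top Z_s)]$, which we estimate to Euclidean error $M^{-3}$. By Chebyshev's inequality, polynomially many samples make these last estimates accurate except with probability $\delta/4$.

Projected gradient descent on the ball of radius $2$ minimizes the estimated quadratic to accuracy $M^{-3}$ in polynomially many steps. The resulting network satisfies
$$\ell(f)\le\tfrac92M^{-4}+5M^{-3}\le\epsilon .$$
The four sources of failure are the normalization of $A$, the oracle simulation, the lemmas and the last estimates. Each has probability at most $\delta/4$. $\blacksquare$

## D. Proofs for Generic Output Layers

**Proof of Theorem 4.3.** For (a), take $q(x)=\prod_j(x-x_j)$. For (b), the case $i=0$ of (2) gives $\|z\|\le\eta/\mu\le\sqrt\eta$, so $q=1$ works.

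For (c), let $n=\lceil12r/k\rceil$ and $\eta_0=\delta\rho^4/(Cr^4)$. Fix a power of two $\eta\le2\eta_0$. For a pair $(z,x)$, put $h_i=(z_jx_j^i)_{j\le r}\in\mathbb R^r$. Call the pair *spread* if each $h_i$, $0\le i\le n$, is at distance more than $\sqrt\eta/2$ from the span of $h_0,\dots,h_{i-1}$.

If a pair is not spread, some monic $q$ of degree at most $n$ has $\max_j|z_jq(x_j)|\le\sqrt\eta/2$. Replacing each complex root of $q$ by the nearest point of $[0,1]$ does not increase any $|q(x_j)|$. So it suffices to show that, with high probability, no spread pair satisfies (2).

Divide $[-1,1]^r\times[0,1]^r$ into $2^r\eta^{-2r}$ cubes of side $\eta$. In each cube that contains a spread pair, select one. Within a cube, each $z_jx_j^i$ varies by at most $(n+1)\eta$. Hence, if $\|A\|_1\le1$ and a spread pair satisfies (2), then a selected pair satisfies
$$\|Ah_i\|\le(n+2)\eta\qquad\text{for } i=0,\dots,n. \tag{9}$$

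Fix a selected pair. Given $Ah_0,\dots,Ah_{i-1}$, the $k$ coordinates of $Ah_i$ are independent Gaussians with standard deviation at least $\rho\sqrt\eta/2$. Each is at most $(n+2)\eta$ in absolute value with probability at most
$$2(n+2)\sqrt\eta/\rho\le\eta^{1/4},$$
by the choice of $\eta_0$. So (9) has probability at most $\eta^{k(n+1)/4}\le\eta^{3r}$.

The union bound over the cubes gives $(2\eta)^r\le2\eta$. Summing over the powers of two $\eta\le2\eta_0$ gives at most $8\eta_0\le\delta/2$. The event $\|A\|_1>1$ adds at most $\delta/4$.

For an arbitrary $\eta'\le\eta_0$, use the power of two $\eta\in[\eta',2\eta')$ and note that $\sqrt\eta/2\le\sqrt{\eta'}$. $\blacksquare$

## E. Proofs of the Lower Bound

**Proof of Theorem 4.4.**

*Choosing the kernels.* Let $\vartheta_j=\pi j/r$, and consider the $r$ vectors
$$a_j\otimes\big(1,\cos\vartheta_j,\sin\vartheta_j,\dots,\cos(t-1)\vartheta_j,\sin(t-1)\vartheta_j\big).$$
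They are independent and symmetric, and they lie in dimension $d'=k(2t-1)\le r/4$. We use the argument of Wendel (1962). Any $r$ hyperplanes through the origin cut $\mathbb R^{d'}$ into at most $2\sum_{i<d'}\binom{r-1}i$ regions. So at most this many of the $2^r$ sign changes put all the vectors in an open halfspace. The origin therefore lies outside their convex hull with probability at most
$$\Pr[\mathrm{Bin}(r-1,\tfrac12)<d']\le e^{-(r-1)/8}.$$
Otherwise, there are $\lambda_j\ge0$ with $\max_j\lambda_j=1$ and
$$\sum_j\lambda_ja_je^{-\mathrm il\vartheta_j}=0\qquad\text{for all }|l|<t. \tag{10}$$
Set $w_j=\lambda_j(\cos\vartheta_j,\sin\vartheta_j,0,\dots,0)$. For $O\in\mathrm O(p)$, let $f_O$ be the teacher with kernels $Ow_j$. The hard distribution takes $O$ from the Haar measure.

*The norm.* Let $F_s(z)=\sum_jA_{sj}\sigma(w_j^\top z)$, and write $(z_1,z_2)=\varrho(\cos\varphi,\sin\varphi)$. Then
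$$F_s=\varrho\sum_{l\in\mathbb Z}c_le^{\mathrm il\varphi}\sum_jA_{sj}\lambda_je^{-\mathrm il\vartheta_j},$$
where the $c_l$ are the Fourier coefficients of $\max(\cos\varphi,0)$. For even $l\ge2$, $|c_l|=1/(\pi(l^2-1))$.

By (10), each $F_s$ has mean zero, so $\|f_O\|^2=\sum_s\|F_s\|^2$. Keep the frequencies $l=2,4,\dots,2r$, and use $\mathbb E\varrho^2=2$ and Parseval's identity on $\mathbb Z/r\mathbb Z$:
$$\|f_O\|^2\ge\frac{2r}{16\pi^2r^4}\sum_j\lambda_j^2\|a_j\|^2\ge\frac{\min_j\|a_j\|^2}{81r^3}.$$

*Small correlations.* By (10), $F_s$ has no angular frequency of absolute value below $t$. A polynomial of degree below $t$ has only such frequencies. So the homogeneous function $F_s$ contains only spherical harmonics of degree at least $t$.

Let $\mathrm O(p)$ act on all patches simultaneously. Then $f_I$ lies in a sum of irreducible representations, each of dimension at least $\binom{p+t-2}t\ge(p/t)^t$. On an isotypic component of type $\Pi$, the correlation $\langle f_O,\psi\rangle$ has the form $\mathrm{tr}(\Pi(O)B)$, where $\|B\|$ is at most the product of the norms of the components of $f_I$ and $\psi$. By Schur orthogonality, different types are uncorrelated, and this term has mean square $\|B\|^2/\dim\Pi$. Hence
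$$\mathbb E_O\langle f_O,\psi\rangle^2\le(t/p)^t\,\|f_I\|^2\|\psi\|^2\qquad\text{for every }\psi. \tag{11}$$

*The oracle.* The oracle answers $0$ whenever this is allowed. Fix the randomness of the algorithm, and consider the queries and the output $f$ that it produces when all answers are $0$. These do not depend on $O$. By (11) and Markov's inequality, all the zero answers are allowed except with probability $Q\nu^{-2}(t/p)^t$.

If $\|f-f_O\|\le\frac12\|f_O\|$, then $\langle f_O,f/\|f\|\rangle^2\ge\frac34\|f_O\|^2$. By (11), this has probability at most $2(t/p)^t$. Adding the two bounds completes the proof. $\blacksquare$
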